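# The price of a histogram: estimating the unseen from many populations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost when predictions about unseen elements must come from a fitted model? Raghunathan, Valiant and Zou (2017) predict the number of new elements across several populations in two ways: with a linear estimator, and by fitting the joint histogram of the populations. They expected the two to have comparable worst-case accuracy. We show that this fails for every efficient method once there are many populations. With $n$ samples per population and extrapolation factors up to $T$, the linear estimator has relative error $n^{-\Omega(1/T)}$. Under the randomized Exponential Time Hypothesis, every polynomial-time algorithm that outputs a histogram has error $\Omega(\min\{1,T\log\log n/\log n\})$. This holds even if each population is uniform and the algorithm is told which predictions will be requested. In that setting we give a polynomial-time algorithm that matches the bound up to a constant factor.

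## 1. Introduction

Samples from a distribution carry information about elements that have not yet appeared. A sequencing consortium, for example, holds genomes from many cohorts and wants to know how many new variants each proposed follow-up study would find. It can apply a Good–Toulmin formula to each proposal separately. Or it can fit one joint frequency distribution, called the *histogram*, and read every answer off the fit. The second route gives mutually consistent answers and a model from which future data can be simulated.

Raghunathan, Valiant and Zou (2017), henceforth RVZ, developed both routes. Their linear estimator extrapolates by a logarithmic factor however many populations there are. Their histogram estimator was the more accurate one in experiments with few populations, but it has no guarantee. The natural linear program is exponentially large in the number of populations, so they replace it with a heuristic search. They suggest that the two routes are probably comparable in the worst case. This raises the question of whether a better algorithm could make histograms as insensitive to the number of populations as the linear estimator is.

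**Our contributions.** Under standard complexity assumptions the answer is no, and we determine the loss. Throughout, let
$$\kappa=\frac{\log n}{\log\log n}.$$
For up to $n$ populations and a given list of up to $n$ proposed studies, the picture is as follows.

| Method | Relative error | Error vanishes for |
|---|---|---|
| Linear estimator (essentially RVZ) | $O(n^{-1/(3T)})$ | $T=o(\log n)$ |
| Histogram, unlimited time | $O(n^{-1/(20T)})$ | $T=o(\log n)$ |
| Histogram, polynomial time | $\Theta(\min\{1,T/\kappa\})$ | $T=o(\kappa)$ |

The last row is our main result. Its lower bound assumes the randomized Exponential Time Hypothesis. The weaker assumption $\mathsf{NP}\ne\mathsf{RP}$ already excludes every polynomial rate at $T=1$. The model is correctly specified in all these statements, so a perfectly accurate histogram always exists.

## 2. Related works

Linear estimators of the unseen go back to Good and Toulmin (1956). Orlitsky et al. (2016) extended their range to $T=o(\log n)$ and showed that this range is optimal. Polyanskiy and Wu (2019) and Eriksson (2026) sharpened the one-population rate. The lower bounds in these works are information-theoretic, and they do not separate histograms from other estimators.

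Histogram fitting began with Efron and Thisted (1976). For one population it runs in polynomial time and reaches the full logarithmic range (Valiant and Valiant, 2016). Han et al. (2018) give optimal recovery rates. The multivariate algorithms of Tian et al. (2017) and Charikar et al. (2019) treat the dimension as a constant. We know of no earlier computational lower bound for the problem of RVZ, and of no efficient histogram estimator with a guarantee for polynomially many populations.

Pitt and Valiant (1988) showed that prescribing the form of the output can make learning hard. The closest precedent for our argument is Ullman and Vadhan (2011), who use probabilistically checkable proofs (PCPs) to show that private synthetic data are hard to generate. We have no privacy constraint, so the sampling itself must hide the witness. Blanc et al. (2025) derive computational–statistical tradeoffs in PAC learning from worst-case assumptions. Broadbent and Grilo (2020) use locally simulatable proofs to show that consistency of quantum marginals is hard.

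Our encoding is a zero-knowledge PCP (Kilian et al., 1997; Ishai et al., 2007). Park and Fan (2026) construct such proofs with length within polylogarithmic factors of the query bound. A tight rate needs a constant ratio, so we give a direct construction over a larger alphabet. It uses bivariate secret sharing (Ben-Or et al., 1988), the test of Polishchuk and Spielman (1994), and the square-root packing of a formula familiar from Aaronson et al. (2014).

## 3. Definitions and examples

Let $D_1,\dots,D_m$ be distributions on a countable domain, with $m\le n$. As in the proofs of RVZ, sample sizes are Poisson. In period one we draw $\mathrm{Poi}(n)$ samples from each population. Element $x$ has rate vector $\lambda_x=n(D_1(x),\dots,D_m(x))$, and the counts $N_{x,j}\sim\mathrm{Poi}(\lambda_{x,j})$ are independent. For a nonnegative vector, $|\cdot|$ denotes the sum of its entries.

The histogram $H(\alpha)$ is the number of elements whose vector of probabilities is $\alpha$. A *design* is a vector $t\in[0,T]^m$ with $|t|\ge1/2$, where $T\ge1$. It calls for $\mathrm{Poi}(t_jn)$ further samples from population $j$. The expected number of new elements is
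$$U_H(t)=\sum_\alpha H(\alpha)\,\psi_t(n\alpha),\qquad \psi_t(\lambda)=e^{-|\lambda|}\bigl(1-e^{-\langle t,\lambda\rangle}\bigr).$$
It lies between $0$ and $n|t|$.

**Definition 3.1 (Histogram estimator).** A histogram estimator is a randomized algorithm that receives $n$, the period-one samples, and a *menu* of at most $n$ designs. It outputs a finite list of points of $[0,1]^m$ with nonnegative weights $\hat H$. It has *error* at most $\epsilon$ if, for all populations, all menus, and every $t$ on the menu,
$$\mathbb E\,\frac{|U_{\hat H}(t)-U_H(t)|}{n|t|}\le\epsilon .$$

An estimator may ignore the menu, as those of RVZ do. The normalization is also theirs. They compare with the realized number of new elements, whose standard deviation is at most $\sqrt{n|t|}$; this difference is negligible here.

Our benchmark is their weighted linear estimator, with the smoothing applied to all populations:
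$$\hat U(t)=-\sum_{x:\,|N_x|\ge1}\mathbb P(L\ge|N_x|)\prod_j(-t_j)^{N_{x,j}},\qquad L\sim\mathrm{Poi}\Bigl(\frac{\log n}{3T}\Bigr).$$
A small change to their analysis covers designs that sample only a few of the populations.

**Proposition 3.2.** *For every design, $|\hat U(t)-U_H(t)|\le 2n^{-1/(3T)}\,n|t|$ with probability at least $1-2\exp(-n^{1/3}/6)$.*

**Example 3.3.** Fix $\tau>0$. For a set $S$ of populations, put $u(S)=1-\exp(-\tau\sum_{j\in S}\lambda_j)$. For any two sets,
$$\psi_{\tau1_S}(\lambda)+\psi_{\tau1_{S'}}(\lambda)-\psi_{\tau1_S+\tau1_{S'}}(\lambda)=e^{-|\lambda|}u(S)u(S').\tag{1}$$
So every two-population histogram satisfies $U_H(1,0)+U_H(0,1)-U_H(1,1)\ge0$. The linear estimator need not: if the only shared element has counts $(1,2)$, the same expression equals $-\mathbb P(L\ge3)$. With many populations, histograms obey inequalities of this kind that are hard to recognize. The lower bound exploits them.

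## 4. A lower bound for histogram estimators

The randomized Exponential Time Hypothesis (rETH) states that, for some $c_0>0$, 3SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{c_0v})$. A population is *uniform* if it is the uniform distribution on some finite set.

**Theorem 4.1.** *Assume rETH. For every $\beta\in(0,1]$ there is $c>0$ such that the following holds for every sequence $T=T(n)$ of positive integers. No histogram estimator running in time $\exp(c\kappa^2)$ has error at most*
$$c\,\min\{1,\;T/\kappa\}$$
*for all large $n$, even on instances with at most $n^\beta$ populations, all uniform.*

Since $\exp(c\kappa^2)=n^{\omega(1)}$, this covers all polynomial-time algorithms. The same proof gives two variants.

**Theorem 4.2.** *Let $T=1$, and consider polynomial-time histogram estimators on uniform populations.*

*(a) Under rETH, none has error at most $(\log n)^{-5}$ for all large $n$, even when $m\le(\log n)^5$.*

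*(b) If $\mathsf{NP}\neq\mathsf{RP}$, then for every $\beta>0$ none has error at most $n^{-\beta}$ for all large $n$.*

**Remark 4.3 (extrapolation factor).** At $T=\lceil\kappa\rceil$ the linear estimator has error $O((\log n)^{-1/3})$. Under rETH, the error of an efficient histogram estimator cannot tend to zero there.

**Remark 4.4 (scope).** The theorems assume nothing about the objective function or the optimizer. The output may have fractional weights, and its populations need not have total mass one.

*Outline of the proof* (details are in Appendices A and B). We split the populations into $K$ groups and index the populations of each group by a set $\Sigma$ of labels. Each element belongs to exactly one population in each group, so it defines a *labeling* $\sigma\in\Sigma^K$. This labeling will be a randomized encoding of a satisfying assignment of a formula.

Each element is expected to appear about once. Among polynomially many such elements, none appears more than $O(\kappa)$ times. If that many labels reveal nothing about the assignment, we can generate the samples without knowing it. An accurate histogram, however, certifies that an assignment exists.

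A *test* consists of two distinct groups $g,g'$ and functions $f,f':\Sigma\to\{0,1\}$. A labeling passes if $f(\sigma_g)=f'(\sigma_{g'})$. A formula is *sparse* if its clauses have at most three literals and each variable occurs in at most three clauses.

**Lemma 4.5 (Encoding).** *Let $s,\ell$ be positive integers, with $h=s\ell$ larger than an absolute constant. Let $p\in(21h,42h]$ be prime, and put*
$$K=122000\,hs^2,\qquad M=|\Sigma|=p^{2\ell},\qquad\gamma=10^{-8}s^{-2}.$$
*From a sparse formula $\varphi$ with at most $h^2/300$ variables, one can construct in time $\mathrm{poly}(KM)$ a distribution on at most $K^2M$ tests with these properties.*

*(i) If $\varphi$ is unsatisfiable, every labeling fails a random test with probability at least $\gamma$.*

*(ii) If $\varphi$ is satisfiable, there is a random labeling that passes all tests and in which each label is uniform on $\Sigma$. The joint law of the labels of any $h$ groups can be sampled in time $\mathrm{poly}(h)$ from $\varphi$ alone.*

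The parameter $s$ shortens the labels. The instance will have more than $M$ elements, and each is seen $h$ times with probability roughly $1/h!$. We therefore need $M\ll h!$, which fails if a label is a whole share of a bivariate secret.

**Lemma 4.6 (Reduction).** *In the setting of Lemma 4.5, let $m=KM$, and suppose that*
$$m^2\le n\le2^{-h}\sqrt{h!},\qquad 1\le T\le K .$$
*Suppose a histogram estimator has error at most $10^{-5}\gamma T/K$ on $m$ uniform populations. Then an algorithm that calls it once accepts a satisfiable $\varphi$ with probability at least $2/3$. The algorithm never accepts an unsatisfiable $\varphi$, whatever the estimator returns. Its running time is polynomial in $n$ and in that of the estimator.*

The threshold $T/K$ comes from (1). Each element contributes order $(T/K)^2$ to the overlap of two groups, while the permitted error per element is of order $\epsilon T/K$. Taking $s$ constant and $h\approx2\kappa$ gives Theorem 4.1.

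## 5. A matching histogram estimator

The lower bound works because no element is seen more than $O(\kappa)$ times. Conversely, the elements seen $\Omega(\kappa)$ times supply enough atoms to build a good histogram. Call the empirical distribution of $d$ population indices a *$d$-direction*, and write $e_j$ for the $j$-th unit vector.

> **Fitting a histogram to a menu.**
>
> **Input:** the samples, a menu, and an integer $d$ with $6\le d\le n^{1/10}$. Let $T$ be the larger of $1$ and the largest entry on the menu.
>
> **Output:** the histogram of $m$ probability distributions.
>
> 1. For each element seen at least $d$ times, choose $d$ of its occurrences uniformly without replacement. Record the $d$-direction of their populations. (The *exhaustive variant* records all $d$-directions instead.)
> 2. Let $\mathcal A$ contain the vectors $e_j/d$ and the vectors $\rho\theta$, where $\theta$ is a recorded direction and $\rho\in[1/d,d]$ is a multiple of $d^{-2}$.
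> 3. Over weights $w_\lambda\ge0$, $\lambda\in\mathcal A$, solve the linear program
> $$\min_w\ \max_{t\in\text{menu}}\frac{|\sum_\lambda w_\lambda\psi_t(\lambda)-\hat U(t)|}{n|t|}\quad\text{subject to}\quad\sum_\lambda w_\lambda\lambda_j\le(1+1/d)n\ \text{ for all }j.$$
> 4. Round each $(1-3/d)w_\lambda$ to an adjacent integer, independently and without bias. Create that many elements with probability vector $\lambda/n$. If some population now has mass above one, discard all elements.
> 5. Give each population one private element carrying its remaining mass.

**Theorem 5.1.** *For all large $n$ and all $m\le n$, the following hold with absolute constants.*

*(a) With $d=\lfloor\kappa/10\rfloor$, the algorithm runs in polynomial time and has error $O(\min\{1,T/\kappa\})$.*

*(b) The exhaustive variant runs in time $\mathrm{poly}(n,\min\{m^d,(d+1)^m\})$ and has error $O(T/d+n^{-1/(3T)})$.*

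The proof is in Appendix C.

**Remark 5.2 (the gap is computational).** The error of either variant is at most $1$. With $d=\lfloor n^{1/10}\rfloor$, part (b) therefore gives error $O(n^{-1/(20T)})$. For fixed $m$ this takes polynomial time, which is consistent with the good performance RVZ observed for few populations.

**Remark 5.3 (running time).** Let $T\le\kappa$, and take $d$ to be a large constant multiple of $\kappa$. Then part (b) beats the error threshold of Theorem 4.1 in time $\exp(O(\kappa^2\log\log n))$. So the time bound in that theorem is tight up to a factor $\log\log n$ in the exponent.

## 6. Discussion

Accuracy that does not depend on the number of populations costs more for histograms than for linear estimators. In polynomial time, the polynomial rate becomes $\log\log n/\log n$, and the range of extrapolation shrinks by a factor $\log\log n$. The hard instances are artificial and the constants are small, so the result does not predict failure on genomic data. It does show that a better guarantee for an efficient method needs structural assumptions, and that uniformity of each population is not enough.

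Our lower bound holds with or without a menu, but the matching algorithm uses one. We leave open whether a polynomial-time estimator that is given no menu can attain the same rate.

## A. Proof of Lemma 4.5

Let $\mathbb F=\mathbb F_p$. Fix disjoint sets $I,E\subset\mathbb F$ with $|I|=h$ and $|E|=20h$, and let $Z(X)=\prod_{a\in I}(X-a)$. The first coordinate of $\mathbb F^2$ indexes rows and the second indexes columns. We use one external result.

**Fact 1** (Polishchuk and Spielman, 1994, bivariate testing theorem). *Let $R,C:E\times E\to\mathbb F$, where every row of $R$ and every column of $C$ is a polynomial of degree at most $D$. Suppose $R\ne C$ on less than a $\delta^2$ fraction of $E\times E$, and $|E|>2\delta|E|+2D$. Then some polynomial of degree at most $D$ in each variable equals both $R$ and $C$ outside a $2\delta^2$ fraction of $E\times E$.*

**Step 1: placing the formula on a grid.** For each clause introduce two new Boolean unknowns $z,z'$, and require the sum of the clause's literal values to equal $1+z+z'$. This linear system over $\mathbb F$ has a 0/1 solution exactly when $\varphi$ is satisfiable. It has at most $7h^2/300$ unknowns. Each equation involves at most five unknowns, and each unknown occurs in at most three equations.

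Assign the unknowns greedily to the rows of $I\times I$, at most $h/20$ to a row, so that unknowns sharing an equation get different rows. At each step at most $h/2$ rows are full and at most 12 others are excluded, so this succeeds. Next assign the equations greedily to columns, so that two equations in one column never involve the same row. At each step at most $5\cdot3h/20<h$ columns are excluded.

An occurrence of an unknown in an equation now has its own cell, in the row of the unknown and the column of the equation. We impose equations on an array $w:I\times I\to\mathbb F$:

- In each row, every used cell satisfies $w^2=w$, and copies of the same unknown are equal.
- In each column, the clause equations assigned to it hold.

Every row and column has at most $h$ equations. Pad to exactly $h$ with trivial ones and index them by $e\in I$. The grid system is solvable exactly when $\varphi$ is satisfiable.

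Each equation is a sum of polynomials of degree at most two in single cells. Interpolating coefficients across rows gives polynomials $F_{e,b}(X,z)$, of degree below $h$ in $X$ and at most two in $z$, such that equation $e$ of row $a\in I$ reads
$$\sum_{b\in I}F_{e,b}(a,w(a,b))=0 .$$
Define $F'_{e,a}(Y,z)$ for the columns in the same way.

**Step 2: polynomial identities.** Consider bivariate polynomials $W,V,V'$ such that, for all $e\in I$,
$$\sum_{b\in I}F_{e,b}(X,W(X,b))=Z(X)\,V(X,e),\tag{2}$$
$$\sum_{a\in I}F'_{e,a}(Y,W(a,Y))=Z(Y)\,V'(e,Y).\tag{3}$$
Since $Z$ vanishes on $I$, these identities imply that $W|_{I\times I}$ solves the grid system.

A *line* is a row $a\in E$ or a column $b\in E$. The *view* of row $a$ consists of three lists: $W(a,\cdot)$ on $I\cup E$, and $V(a,\cdot)$ and $V'(a,\cdot)$ on $E$. It has $61h$ entries. Call an arbitrary vector of this form *valid* if:

- each list is the evaluation of a polynomial of degree below $4h$, which takes $17h+16h+16h$ linear equations; and
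- the $h$ equations (2) hold at $X=a$, with $V(a,e)$ computed from the listed values by a fixed linear interpolation formula.

Column views and their validity are defined symmetrically, using (3). In both cases validity consists of $50h$ equations, each a sum of functions of single entries.

**Step 3: groups and tests.** Cut each list into blocks of length $\ell$, so that a view consists of blocks $z_1,\dots,z_{61s}$. Cut the validity equations into $50s$ batches of size $\ell$. Batch $i$ then reads
$$\sum_{k=1}^{61s}\Delta_{i,k}(z_k)=0$$
for known functions $\Delta_{i,k}:\mathbb F^\ell\to\mathbb F^\ell$, which depend on the line.

Create one group for each line, batch $i$ and block $k$. This gives $40h\cdot50s\cdot61s=K$ groups. The label of a group is a pair $(z_{i,k},r_{i,k})\in\Sigma=\mathbb F^{2\ell}$. There are two kinds of *comparison* between groups.

- *Internal.* Within a line, check $z_{i,k}=z_{1,k}$ for $i\ne1$. Also check $r_{i,k}+\Delta_{i,k}(z_{i,k})=r_{i,k+1}$, with $k$ cyclic. Every line has the same number of these, at most $6100s^2$.
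- *Crossing.* For each $(a,b)\in E^2$ and each of $W,V,V'$, check that row $a$ and column $b$ report the same value at $(a,b)$. Values are read from groups with $i=1$.

To draw a test, choose a kind with probability $1/2$ each, and then a uniform comparison of that kind. Write its two sides as strings of $\ell\lceil\log_2p\rceil$ bits, and compare their parities on a uniformly random set of positions. A violated comparison is detected with probability $1/2$. The number of tests is at most $(2K+1200h^2)(2p)^\ell\le K^2M$.

**Proof of (i).** Suppose a labeling fails with probability less than $\gamma$. Then it violates less than a $4\gamma$ fraction of the comparisons of each kind. Call a line *bad* if it violates an internal comparison. There are fewer than $4\gamma\cdot6100s^2\cdot40h<h/100$ bad lines. On any other line, summing around each cycle shows that $(z_{1,k})_k$ is a valid view.

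Replace the views of bad lines by zero. For each of the three polynomials, rows and columns now disagree on less than a $12\gamma+1/2000<1/100$ fraction of $E^2$. Apply Fact 1 with $\delta=1/10$ and $D=4h-1$. It gives polynomials $\tilde W,\tilde V,\tilde V'$, each agreeing with the reported values outside a $1/50$ fraction of $E^2$.

Distinct polynomials of degree below $4h$ differ at more than $16h$ points of $E$. So each of $\tilde W,\tilde V,\tilde V'$ differs from the reported row polynomial on at most $h/2$ rows. Hence more than $18h$ rows have valid views that are restrictions of $(\tilde W,\tilde V,\tilde V')$.

For this triple, both sides of (2) have degree below $9h$, and they agree at more than $18h$ points. So (2) holds identically. The same argument gives (3), and therefore $\varphi$ is satisfiable.

**Proof of (ii).** Fix a solution $w$ of the grid system. Choose $W$ uniformly among polynomials of degree below $2h$ in each variable with $W|_{I\times I}=w$. The left side of (2) then vanishes on $I$ and has degree below $5h$, so its quotient by $Z$ has degree below $4h$. The same holds for (3). Given $W$, choose $V$ and $V'$ independently and uniformly among polynomials of degree below $4h$ in each variable satisfying (2) and (3). All views are valid.

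On each line let $z_{i,k}$ be block $k$ of the view. Choose each $r_{i,1}$ independently and uniformly, and let the internal comparisons determine the other $r_{i,k}$. Validity closes each cycle, so all tests pass.

Any $h$ groups lie on rows from a set $A\subset E$ and columns from a set $A'\subset E$, with $|A|=|A'|=h$. It suffices to sample the views of these lines.

- $W$ is parametrized by its values on $(I\cup A)\times(I\cup A')$. The values outside $I\times I$ are independent and uniform, and they determine the rows in $A$ and the columns in $A'$. These lines of $W$ can thus be sampled without $w$.
- Choose sets $J\supset A$ and $J'\supset I\cup A'$ of size $4h$, and parametrize $V$ by its values on $J\times J'$. Identity (2) fixes the values on $J\times I$. Given $W$, all others are independent and uniform. The required lines are determined by the values on $(A\times J')\cup(J\times A')$. The only fixed values among these lie in $A\times I$. Since $Z\neq0$ on $A$, identity (2) computes them from the rows of $W$ already sampled.
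- $V'$ is handled symmetrically, using the sampled columns of $W$.

These parametrizations also show that each block is uniform. The restriction of $W$ to a line is a uniform polynomial of degree below $2h$. A block of $V$ or $V'$ lies within $A\times A'$ for suitable $A,A'$, where all values are free. Finally, $r_{i,k}$ is uniform and independent of the view. So each label is uniform on $\Sigma$. ∎

## B. Proof of Lemma 4.6 and Theorems 4.1 and 4.2

**Proof of Lemma 4.6.** The populations are the pairs $(g,z)$ of a group and a label. Let $\tau=T/2$. For $\lambda\in\mathbb R_{\ge0}^m$, define $u(S)$ as in Example 3.3, and write $u_g$ for its value on all of group $g$. Terms $o(1)$ refer to $h\to\infty$. Note that $\gamma\ge1/K$ for large $h$.

**The statistic.** Let $\nu$ be the law of a group chosen uniformly from the two groups of a random test, and put $\bar u=\mathbb E_\nu u_g$. For a test $(g,g',f,f')$ let
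$$S_i=\{(g,z):f(z)=i\},\qquad S_i'=\{(g',z):f'(z)=i\}.$$
Define
$$Q(\lambda)=\frac\gamma2\,\bar u^2-3\,\mathrm{Var}_\nu(u_g)-\mathbb E_{\rm test}\bigl[u(S_0)u(S_1')+u(S_1)u(S_0')\bigr],$$
$$\Lambda(H)=\sum_\alpha H(\alpha)\,e^{-n|\alpha|}\,Q(n\alpha).$$

The function $Q$ is a linear combination of at most $3K^2M$ products $u(S)u(S')$, where each set lies within one group. The absolute values of the coefficients sum to at most $\gamma/2+6+2\le9$. By (1), $\Lambda(H)$ is a linear combination of values $U_H(t)$.

Let the menu consist of the nonzero vectors $t$ that occur. They are designs, and there are at most $9K^2M\le m^2\le n$ of them. For each product, the three values of $|t|$ sum to at most $4\tau M$. An estimator with error $\epsilon$ therefore satisfies
$$\mathbb E\,|\Lambda(\hat H)-\Lambda(H)|\le36\,\epsilon n\tau M.\tag{4}$$

**If $\varphi$ is unsatisfiable, then $\Lambda\le0$ for every output.** Fix any $\lambda\ge0$. Draw labels independently, choosing $\sigma_g=z$ with probability proportional to $\lambda_{(g,z)}$, and arbitrarily if the group has total rate zero. For $S$ within group $g$, concavity gives
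$$u(S)\ge u_g\,\mathbb P\bigl((g,\sigma_g)\in S\bigr).$$
So the bracket in $Q$ is at least $q\,u_gu_{g'}$, where $q$ is the probability that $\sigma$ fails that test. Lemma 4.5(i) gives $\mathbb E_{\rm test}\,q\ge\gamma$.

Write $a=u_g-\bar u$ and $b=u_{g'}-\bar u$. Using $\bar ua\ge-\bar u^2/4-a^2$, the same bound for $b$, and $ab\ge-(a^2+b^2)/2$, we get
$$u_gu_{g'}\ge\tfrac12\bar u^2-\tfrac32(a^2+b^2).$$
Multiply by $q\in[0,1]$ and average over tests. This gives
$$\mathbb E_{\rm test}[q\,u_gu_{g'}]\ge\frac\gamma2\bar u^2-3\,\mathrm{Var}_\nu(u_g).$$
Hence $Q(\lambda)\le0$. Since weights are nonnegative, $\Lambda(\hat H)\le0$.

**If $\varphi$ is satisfiable, some uniform populations have large $\Lambda$.** Take $nm$ elements with independent labelings $\sigma^x$ from Lemma 4.5(ii). Let population $(g,z)$ be uniform on $\{x:\sigma^x_g=z\}$. The size of this set is binomial with mean $nK$.

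Put $\eta=n^{-1/3}$. By the Chernoff bound, with probability $1-o(1)$ all $m$ sizes lie in $(1\pm\eta/2)nK$. On this event each element has exactly one nonzero rate per group, and that rate lies in $(1\pm\eta)/K$. Hence $|\lambda_x|\le1+\eta$ and $u_g\in(1\pm\eta)u_*$, where
$$u_*=1-e^{-\tau/K}\ge\frac{\tau}{2K}.$$
The test term of $Q(\lambda_x)$ vanishes because $\sigma^x$ passes every test. The variance is at most $\eta^2u_*^2$, and $\eta^2\le K^{-4/3}=o(\gamma)$. Therefore
$$\Lambda(H)\ge(1-o(1))\,\frac{nKM}{e}\cdot\frac{\gamma\tau^2}{8K^2}\ge G:=\frac{\gamma nM\tau^2}{25K}.$$
Also $G\ge1$. For $\epsilon\le10^{-5}\gamma T/K$, the bound (4) is at most $G/10$. By Markov's inequality, the estimator run on samples from these populations returns $\Lambda(\hat H)\ge G/2$ with probability at least $4/5$.

**Generating the samples from $\varphi$ alone.**

1. For each element $x$ and group $g$, draw $C_{x,g}\sim\mathrm{Poi}(2/K)$ independently. Abort if $\sum_gC_{x,g}\ge h$ for some $x$.
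2. Independently for each $x$, use Lemma 4.5(ii) to sample the labels $\sigma^x_g$ of the groups with $C_{x,g}>0$. Put $C_{x,g}$ copies of $x$ into a pool for population $(g,\sigma^x_g)$.
3. For each population $j$, shuffle its pool, draw $n_j\sim\mathrm{Poi}(n)$, and output the first $n_j$ items. Abort if $n_j>3n/2$ or the pool has fewer than $3n/2$ items.

Suppose $\varphi$ is satisfiable. Compare this procedure with an ideal one that first draws all the complete labelings and never aborts, extending short pools with fresh draws. Given the labelings, the ideal pools are independent. A population with support size $k$ has a shuffled pool of $\mathrm{Poi}(2k/K)$ independent uniform draws from its support. So the ideal output has exactly the law of the period-one samples.

The counts $C_{x,g}$ are independent of the labelings, so the two procedures can be coupled to agree unless an abort occurs. Since $\sum_gC_{x,g}\sim\mathrm{Poi}(2)$, step 1 aborts with probability at most
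$$nm\,\frac{2^h}{h!}\le\frac{n^2\,2^h}{h!}\le2^{-h}.$$
Step 3 aborts with probability $o(1)$ by Poisson tail bounds, because the pools have mean size $(2+o(1))n$. Generating the random variables from fair coins adds a further $o(1)$.

**The decision.** Generate the samples, run the estimator within its time bound, and compute $\Lambda(\hat H)$ to within $G/8$. Accept if the result exceeds $G/4$. Reject otherwise, including on any abort or timeout. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $4/5-o(1)$. ∎

Satisfiability of sparse formulas is NP-complete by a linear-size reduction from 3SAT (Tovey, 1984). Together with the sparsification lemma (Impagliazzo et al., 2001), rETH implies that sparse formulas on $v$ variables cannot be decided in randomized time $O(2^{c_1v})$, for some $c_1>0$.

**Proof of Theorem 4.1.** Fix an integer $s>8/\beta$. Given a sparse formula on $v$ variables, set
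$$\ell=\lceil\sqrt{300v}/s\rceil,\qquad h=s\ell,\qquad n=\lfloor2^{-h}\sqrt{h!}\rfloor .$$
Then $\log n\sim\frac12h\log h$, so $\kappa\sim h/2$ and $\kappa^2\sim75v$. Moreover $m=KM=n^{4/s+o(1)}$, so $m\le n^\beta$ and $m^2\le n$ for large $v$.

Here $\gamma$ is a constant and $K=\Theta(\kappa)$. For small enough $c$,
$$c\min\{1,T/\kappa\}\le10^{-5}\gamma\min\{T,K\}/K .$$
Run the algorithm of Lemma 4.6 with each extrapolation bound $1,\dots,K$, and accept if any run accepts. No run accepts an unsatisfiable formula. The run with bound $\min\{T,K\}$ accepts a satisfiable one with probability at least $2/3$. The total time is $\exp(O(cv)+o(v))$, which contradicts rETH when $c$ is small. ∎

**Proof of Theorem 4.2.** Take $\ell=1$ and $s=h=\lceil\sqrt{300v}\rceil$. Then $m=O(h^5)$, and the error threshold of Lemma 4.6 at $T=1$ is $\Omega(h^{-5})$.

For (a), let $n=\lfloor2^{-h}\sqrt{h!}\rfloor$. Since $h=o(\log n)$, for large $v$ we have $m\le(\log n)^5$, and $(\log n)^{-5}$ is below the threshold. The reduction takes time $\mathrm{poly}(n)=2^{o(v)}$.

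For (b), let $n=h^A$ for an integer $A\ge\max\{11,6/\beta\}$. For large $v$ the conditions on $n$ hold, and $n^{-\beta}\le h^{-6}$ is below the threshold. The reduction takes time $\mathrm{poly}(v)$ and has one-sided error, so $\mathsf{NP}=\mathsf{RP}$. ∎

## C. Proof of Proposition 3.2 and Theorem 5.1

For a design $t$, write $y_x=\langle t,\lambda_x\rangle$ and $B=n|t|=\sum_xy_x$. Note that $B\ge n/2$.

**Fact 2** (Orlitsky et al., 2016; Facts 1 and 2 in RVZ). *For $L\sim\mathrm{Poi}(r)$ and $y\ge0$,*
$$\Bigl|\sum_{i\ge0}\mathbb P(L\ge i)\frac{(-y)^i}{i!}-e^{-y}\Bigr|\le e^{-r}(1-e^{-y}).$$

**Proof of Proposition 3.2.** Let $r=\log n/(3T)$, and let $\xi_x$ be the contribution of $x$ to $\hat U(t)$. By the multinomial theorem,
$$\mathbb E\,\xi_x=-e^{-|\lambda_x|}\sum_{i\ge1}\mathbb P(L\ge i)\frac{(-y_x)^i}{i!}.$$
So Fact 2 bounds the total bias by $e^{-r}B$.

Markov's inequality gives $T^i\,\mathbb P(L\ge i)\le R:=e^{r(T-1)}$, so $|\xi_x|\le R$. Put $q_x=\sum_jt_j^2\lambda_{x,j}$, which is at most both $Ty_x$ and $T^2|\lambda_x|$. Then
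$$\mathbb E\,\xi_x^2=e^{-|\lambda_x|}\sum_{i\ge1}\mathbb P(L\ge i)^2\,\frac{q_x^i}{i!}\le R^2y_x\,e^{-|\lambda_x|}\sum_{i\ge1}\frac{|\lambda_x|^{i-1}}{i!}\le R^2y_x .$$
The $\xi_x$ are independent. By Bernstein's inequality, their sum deviates from its mean by more than $e^{-r}B$ with probability at most
$$2\exp\bigl(-Be^{-2r}/(3R^2)\bigr)\le2\exp(-n^{1/3}/6).\qquad∎$$

**Proof of Theorem 5.1.** We use the Chernoff bound in the following form. If independent variables in $[0,R]$ have total mean at most $\mu$, their sum deviates from its mean by more than $\mu/d$ with probability at most
$$2\exp\bigl(-\mu/(3Rd^2)\bigr).\tag{5}$$

**Good weights for the exhaustive variant.** We replace each true element by weights on $\mathcal A$. The replacement will increase no population's mass, and for every design it will change $U_H(t)$ by at most $2Ty_x/d$.

- If $|\lambda_x|>d$, drop the element. The change is at most $e^{-d}y_x$.
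- If $|\lambda_x|<1/d$, put weight $d\lambda_{x,j}$ on each $e_j/d$. This preserves masses. Whenever $|\lambda|\le1/d$, we have $(1-2T/d)\langle t,\lambda\rangle\le\psi_t(\lambda)\le\langle t,\lambda\rangle$. So the change is at most $2Ty_x/d$.
- Otherwise we use Maurey's empirical method. Let $\theta_x=\lambda_x/|\lambda_x|$, and let $\rho_x$ be $|\lambda_x|$ rounded down to a multiple of $d^{-2}$. Let $\hat\theta_x$ be the $d$-direction of $d$ independent draws from $\theta_x$. Replace the element by the law of $\rho_x\hat\theta_x$.

In the third case the masses become $\rho_x\theta_x\le\lambda_x$. To bound the change, write $a_x=\langle t,\theta_x\rangle$ and consider $e^{-\rho}(1-e^{-\rho a})$ for $\rho,a\ge0$. Its derivative in $\rho$ has absolute value at most $a$, so the rounding costs at most $a_x/d^2\le y_x/d$. Its second derivative in $a$ has absolute value at most $\rho$. Since $\langle t,\hat\theta_x\rangle$ has mean $a_x$ and variance at most $Ta_x/d$, replacing $\theta_x$ costs at most $Ty_x/(2d)$.

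Summing over elements gives feasible weights with relative error at most $2T/d$.

**Good weights from the recorded directions.** Only the third case needs to change. Given $|N_x|\ge d$, the recorded direction of $x$ has the law of $\hat\theta_x$. Give the corresponding atom $\rho_x\hat\theta_x$ the weight
$$\frac{\mathbf 1\{|N_x|\ge d\}}{\mathbb P(|N_x|\ge d)}.$$
These weights are used only in the analysis. Their contributions are independent across $x$, with the same expectations as before. For $d=\lfloor\kappa/10\rfloor$,
$$\mathbb P(|N_x|\ge d)\ge\mathbb P(\mathrm{Poi}(1/d)=d)\ge d^{-2d}\ge n^{-1/5}.$$
Apply (5) with $R=dn^{1/5}$ to each population's total rate ($\mu=n$) and to each design on the menu ($\mu=B$). With probability $1-O(1/n)$, the weights are feasible and have relative error at most $3T/d$ on the whole menu.

**The output.** By Proposition 3.2, with probability $1-O(1/n)$ all values $\hat U(t)$ on the menu have relative error at most $2n^{-1/(3T)}$. In either variant, the optimal solution of the linear program then has relative error at most $3T/d+4n^{-1/(3T)}$.

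Scaling by $1-3/d$ changes each prediction by at most $4B/d$, and leaves each population a total rate of at most $(1-2/d)n$. By (5) with $R=d$, with probability $1-O(1/n)$ the rounding keeps every total rate below $n$ and changes each prediction by at most $B/d$. The private element of population $j$, with rate $\lambda$, contributes at most $t_j\lambda e^{-\lambda}\le t_j$. Together these elements add at most $B/n$.

The output is always the histogram of $m$ probability distributions, so its relative error never exceeds $1$. The expected error is therefore $O(T/d+n^{-1/(3T)})$. This proves the bound in (b). The bound in (a) follows because $n^{-1/(3T)}\le3T/\log n$.

Finally, $\mathcal A$ has $m$ axis atoms and at most $d^3$ atoms per direction. The number of directions is at most the number of samples in (a), and at most $\min\{m^d,(d+1)^m\}$ in (b). Feasible weights sum to at most $2dmn$, so it suffices to compute the coefficients of the linear program to within $n^{-5}$. The running times follow. ∎
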